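\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title[Control with a sign-changing discount factor]{An explicit supersolution for a stochastic control problem with sign-changing discount factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Om}{\mathcal O}
\newcommand{\Ob}{\bar{\mathcal O}}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Bertucci, Lasry and Lions on the Neumann problem for $ru-\Delta u+\frac12|\nabla u|^2=g$ in a smooth bounded connected domain, with $r$ and $g$ continuous and $r$ positive somewhere. Above any subsolution which is not a solution there is exactly one solution, and it is the value of a control problem over stabilizing feedbacks. A negative power of an eigenfunction replaces the a priori estimate of the original proof, and only linear elliptic theory is used.
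\end{abstract}

\maketitle

\section{Introduction}

This note deals with the Hamilton-Jacobi-Bellman (HJB) equation of an infinite horizon control problem in which the discount rate $r$ may be negative in part of the state space. The state follows $dX_t=\alpha_t\,dt+\sqrt2\,dB_t$, with normal reflection on the boundary of a smooth bounded connected domain $\Om\subset\mathbb R^d$, and a control $\alpha$ costs
\begin{equation}\label{eq:cost}
\mathbb E\left[\int_0^\infty e^{-\int_0^t r(X_s)ds}\Big(\frac12|\alpha_t|^2+g(X_t)\Big)dt\right],
\end{equation}
where $r,g\in\mathcal C(\Ob)$. With $\partial_\eta$ the normal derivative, the HJB equation reads
\begin{equation}\label{eq:HJB}
\begin{cases}
H[u]:=ru-\Delta u+\frac12|\nabla u|^2=g&\text{in }\Om,\\
\partial_\eta u=0&\text{on }\partial\Om.
\end{cases}
\end{equation}

We first recall what Bertucci, Lasry and Lions proved in \cite{bll2}, as a sequel to their study \cite{bll1} of the case $g\geq0$. Write $\lambda_1(L)$ for the first Neumann eigenvalue of an operator $L$, and set
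\[
L_a:=-\Delta-a\cdot\nabla+r,\qquad
\mathcal A:=\{a:\Ob\to\mathbb R^d\text{ smooth},\ \lambda_1(L_a)>0\}.
\]
We call the feedbacks in $\mathcal A$ stabilizing. For $a\in\mathcal A$, let $w_a$ be the solution of
\begin{equation}\label{eq:wa}
L_aw_a=\tfrac12|a|^2+g\ \text{ in }\Om,\qquad\partial_\eta w_a=0\ \text{ on }\partial\Om,
\end{equation}
which the Feynman-Kac formula identifies with the cost \eqref{eq:cost} of $\alpha_t=a(X_t)$. When $\lambda:=\lambda_1(-\Delta+r)$ is negative, let $v_1>0$ be the corresponding eigenfunction of integral $1$, and put
\begin{equation}\label{eq:c}
-c:=\min_{\varepsilon>0}\max_{\Ob}\Big\{\varepsilon\lambda v_1+\frac12\varepsilon^2|\nabla v_1|^2\Big\},\qquad\tilde w:=\bar\varepsilon v_1,
\end{equation}
where $\bar\varepsilon$ is a minimizer.

\begin{theorem}[{\cite[Theorems 2 and 3]{bll2}}]\label{thm:main}
Assume that $r$ is positive somewhere and that $\lambda_1(-\Delta+r)<0$. Then $c>0$ and, for every $g\in\mathcal C(\Ob)$ with $g\geq-c$, problem \eqref{eq:HJB} has exactly one solution $u$ with $u>\tilde w$ on $\Ob$. Moreover, $u=\inf_{a\in\mathcal A}w_a$.
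\end{theorem}

The proof in \cite{bll2} is the only one we know of. It obtains uniqueness from a comparison principle based on a scaling argument of Laetsch. It obtains existence by solving a sequence of quasilinear problems, whose solutions are controlled by the a priori estimate \cite[Lemma 2]{bll1}. That estimate takes three steps: an $L^1$ bound by contradiction and compactness, an $H^1$ bound, and a Sobolev bootstrap up to $L^\infty$.

We simplify this proof in two ways: i) we write down arbitrarily large supersolutions (Lemma \ref{lem:super}), so that the a priori estimate is no longer needed and existence follows by iterating $(-\Delta+K)^{-1}$; ii) we deduce the strict inequality, uniqueness and the formula for $u$ from one completion of the square and the linear maximum principle. The argument works with any subsolution which is not a solution in the place of $\tilde w$.

Section 2 collects the linear facts. Section 3 contains the proof of Theorem \ref{thm:main}, which is the combination of Lemma \ref{lem:sub} with Theorems \ref{thm:exist} and \ref{thm:rep}.

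\medskip

Most of our tools are old. The inequality which starts the proof of Lemma \ref{lem:comp} is used at the end of \cite{bll2} to show that $-\nabla u$ is stabilizing; we observe that it gives uniqueness as well. A proof of uniqueness through the control problem was suggested in \cite[Remark 10]{bll1}. Monotone iteration is classical \cite{amann76,sattinger}, and so is the Cole-Hopf transform. For the Dirichlet problem with a sign-changing coefficient, we refer to \cite{jrq} for the reduction to a semilinear equation and to \cite{df} for lower and upper solutions; first order analogues are studied in \cite{jyz,nw}. The eigenvalue problem in Lemma \ref{lem:super} is familiar from the theory of indefinite weights \cite{sh}, and powers of eigenfunctions are known as barriers for singular equations \cite{lm}. We have not seen this particular supersolution elsewhere.

\medskip

\noindent\textbf{Comment on the control interpretation:}\\
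Our supersolution is $U=\psi^{-s}$, where $s>0$ is small and $\psi$ is a first eigenfunction of $-s\Delta-r$. The sign of $r$ is thus opposite to the one which defines $v_1$. Informally, $\psi$ is largest where the discount is strongest, and the feedback $-\nabla U$ drives the state there.

\medskip

From now on, $r,g\in\mathcal C(\Ob)$ and $r$ is positive somewhere. (The boundedness of $\Om$ and the regularity of $r$ are implicit in \cite{bll2}; in \cite{bll1}, $\Om$ is bounded and $r$ is smooth.) We fix a finite $p>\max(d,2)$ and work in
\[
W:=\{v\in W^{2,p}(\Om),\ \partial_\eta v=0\text{ on }\partial\Om\}.
\]
This space embeds compactly in $\mathcal C^1(\Ob)$, and it contains $\beta(v)$ whenever $v\in W$ and $\beta$ is smooth near the range of $v$. A subsolution, supersolution or solution is an element $v\in W$ such that, respectively, $H[v]\leq g$, $H[v]\geq g$ or $H[v]=g$ almost everywhere. By linear regularity theory, the notion of solution does not depend on $p$, and solutions are classical if $r$ and $g$ are H\"older continuous. We write $f\gneq0$ if $f\geq0$ a.e.\ and $f$ is not a.e.\ zero.

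\section{The case of a fixed control}

Let $L=-\Delta-a\cdot\nabla+q$, with $a$ and $q$ continuous on $\Ob$. We take for granted three standard facts, for which we refer to \cite{amann05,gt}.
\begin{itemize}
\item[(L1)] \emph{Strong maximum principle and Hopf's lemma.} If $z\in W$, $z\geq0$ and $Lz\geq0$, then $z\equiv0$ or $z>0$ on $\Ob$.
\item[(L2)] \emph{Fredholm alternative.} If $L:W\to L^p(\Om)$ is injective, it is an isomorphism.
\item[(L3)] \emph{First eigenvalue.} The eigenvalue $\lambda_1(L)$ is real and has an eigenfunction in $W$ which is positive on $\Ob$. If $a=0$, it is the minimum of $\int(|\nabla\chi|^2+q\chi^2)/\int\chi^2$ over $\chi\in H^1(\Om)\setminus\{0\}$.
\end{itemize}
They imply the following well-known criterion (see \cite{amann05,bnv}), whose proof we include.

\begin{lemma}\label{lem:lin}
We have $\lambda_1(L)>0$ if and only if some $z\in W$ satisfies
\begin{equation}\label{eq:z}
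z\geq0,\qquad Lz\gneq0.
\end{equation}
In that case every such $z$ is positive on $\Ob$, and $L:W\to L^p(\Om)$ is an isomorphism with an order preserving inverse.
\end{lemma}

\begin{proof}
Let $\varphi>0$ be a first eigenfunction. If $\lambda_1(L)>0$, take $z=\varphi$.

Conversely, any $z$ satisfying \eqref{eq:z} is positive on $\Ob$ by (L1). Let $y\in W$ with $Ly\geq0$, and let $t=\max_{\Ob}(-y/z)$. If $t>0$, then $y+tz$ satisfies \eqref{eq:z} and vanishes somewhere, which we have just excluded. So $Ly\geq0$ implies $y\geq0$. In particular $L$ is injective, and (L2) applies. Finally, the choice $y=-\varphi$ rules out $\lambda_1(L)\leq0$.
\end{proof}

Thus \eqref{eq:wa} does define $w_a$ for $a\in\mathcal A$. The operators $L_a$ are related to $H$ by completing the square: for $a$ continuous and $v\in W$,
\begin{equation}\label{eq:square}
L_av=H[v]+\tfrac12|a|^2-\tfrac12|a+\nabla v|^2.
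\end{equation}

\section{Running costs which admit a subsolution}

We study \eqref{eq:HJB} given a function $w$ such that
\begin{equation}\label{eq:w}
w\in W,\qquad g-H[w]\gneq0.
\end{equation}
Let us check first that this covers Theorem \ref{thm:main}. The subsolution is that of \cite{bll2}, and we add the verification that it is never a solution.

\begin{lemma}\label{lem:sub}
If $\lambda=\lambda_1(-\Delta+r)<0$, the minimum in \eqref{eq:c} is attained and $c>0$. If moreover $g\geq-c$, then $w=\tilde w$ satisfies \eqref{eq:w}.
\end{lemma}

\begin{proof}
The function $v_1$ is not constant, since otherwise $r\equiv\lambda<0$. Hence the maximum in \eqref{eq:c} tends to $+\infty$ with $\varepsilon$. It is continuous in $\varepsilon$, zero at $\varepsilon=0$, and negative for small $\varepsilon>0$ because $\min v_1>0$. This gives the first claim.

The expression in braces in \eqref{eq:c} is $H[\varepsilon v_1]$, so $H[\tilde w]\leq-c\leq g$. By the Neumann condition, $\nabla v_1$ vanishes at the extrema of $v_1$, even those on $\partial\Om$. The continuous function $H[\tilde w]$ therefore takes the two distinct values $\bar\varepsilon\lambda\min v_1$ and $\bar\varepsilon\lambda\max v_1$, and so it is smaller than $-c$ on a non-empty open set.
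\end{proof}

The next lemma is the main point of this note.

\begin{lemma}\label{lem:super}
For every $M>0$, there is $U\in W$ such that $U\geq M$ and $H[U]\geq M$.
\end{lemma}

\begin{proof}
Take a smooth $\chi\not\equiv0$ supported in $\{r>0\}$, and $s>0$ so small that $s\int|\nabla\chi|^2<\int r\chi^2$. By (L3), $\mu:=-s\lambda_1(-\Delta-r/s)$ is positive, and there is $\psi\in W$, positive on $\Ob$, with
\[
s\Delta\psi+r\psi=\mu\psi.
\]
Set $U=\psi^{-s}$. Then $\nabla U=-sU\nabla\psi/\psi$ and
\[
\Delta U=-sU\frac{\Delta\psi}{\psi}+s(s+1)U\frac{|\nabla\psi|^2}{\psi^2}
=(r-\mu)U+\frac{s+1}{s}\,\frac{|\nabla U|^2}{U},
\]
that is,
\[
H[U]=\mu U+\Big(\frac12-\frac{s+1}{sU}\Big)|\nabla U|^2.
\]
It remains to multiply $\psi$ by a positive constant so small that $U\geq\max\{M,\,M/\mu,\,2(s+1)/s\}$.
\end{proof}

We also need a comparison principle.

\begin{lemma}\label{lem:comp}
Assume \eqref{eq:w} and let $u\geq w$ be a supersolution. Then $u>w$ on $\Ob$, $\lambda_1(L_{-\nabla u})>0$, and every subsolution $v$ satisfies $v\leq u$.
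\end{lemma}

\begin{proof}
Apply \eqref{eq:square} with $a=-\nabla u$ to $u$ and to any $v\in W$, and subtract:
\[
L_{-\nabla u}(u-v)=H[u]-H[v]+\tfrac12|\nabla(u-v)|^2\geq g-H[v].
\]
For $v=w$, this says that $z=u-w$ satisfies \eqref{eq:z}. Lemma \ref{lem:lin} gives the first two claims, and shows that $L_{-\nabla u}$ has an order preserving inverse. For a subsolution $v$ the right side is non-negative, whence $u-v\geq0$.
\end{proof}

We can now solve the HJB equation.

\begin{theorem}\label{thm:exist}
Let $r,g\in\mathcal C(\Ob)$, with $r$ positive somewhere, and let $w$ satisfy \eqref{eq:w}. Then \eqref{eq:HJB} has exactly one solution $u\geq w$, and $u>w$ on $\Ob$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:comp}, only existence is left to prove. Lemma \ref{lem:super} provides a supersolution $U\geq w$. The functions $\underline\phi:=e^{-U/2}\leq\phi_0:=e^{-w/2}$ take their values in a compact interval $I\subset(0,\infty)$. Choose $K>0$ so large that
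\[
F(x,t):=Kt-r(x)\,t\log t-\tfrac12g(x)\,t
\]
is non-decreasing in $t\in I$ for every $x\in\Ob$. For $v\in W$ and $\phi=e^{-v/2}$, we have $\Delta\phi=\frac12\phi\,(H[v]-rv)$, and thus
\begin{equation}\label{eq:ch}
(-\Delta+K)\phi-F(\cdot,\phi)=\tfrac12\phi\,\big(g-H[v]\big).
\end{equation}
By Lemma \ref{lem:lin} with $L=-\Delta+K$ and $z=1$, the map $T\phi:=(-\Delta+K)^{-1}F(\cdot,\phi)$ from $\mathcal C(\Ob;I)$ to $W$ is continuous and order preserving, and its range is bounded. By \eqref{eq:ch}, $T\phi_0\leq\phi_0$ and $T\underline\phi\geq\underline\phi$. The sequence $\phi_{n+1}=T\phi_n$ is therefore non-increasing and stays above $\underline\phi$. Being monotone and bounded in $W$, it converges uniformly, and its limit satisfies $\phi=T\phi\in W$ and $\underline\phi\leq\phi\leq\phi_0$. By \eqref{eq:ch} again, $u=-2\log\phi$ is a solution, and $u\geq w$.
\end{proof}

Finally, we identify $u$ with the value of the control problem. As $g$ is only continuous, the feedback $-\nabla u$ need not be smooth, so we approximate it.

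\begin{theorem}\label{thm:rep}
Under the assumptions of Theorem \ref{thm:exist}, its solution $u$ satisfies $u=\inf_{a\in\mathcal A}w_a$.
\end{theorem}

\begin{proof}
For $a\in\mathcal A$, \eqref{eq:wa} and \eqref{eq:square} give
\begin{equation}\label{eq:gap}
L_a(w_a-u)=\tfrac12|a+\nabla u|^2,
\end{equation}
so that $w_a\geq u$ by Lemma \ref{lem:lin}.

By Lemmas \ref{lem:comp} and \ref{lem:lin}, there is $\zeta\geq0$ in $W$ with $L_{-\nabla u}\zeta=1$. Let $\delta>0$ satisfy $\delta\|\nabla\zeta\|_\infty\leq\frac12$, and take a smooth $a$ with $\|a+\nabla u\|_\infty\leq\delta$. Then
\[
L_a\zeta=1-(a+\nabla u)\cdot\nabla\zeta\geq\tfrac12,
\]
so $a\in\mathcal A$ by Lemma \ref{lem:lin}. Now \eqref{eq:gap} yields $L_a(w_a-u)\leq L_a(\delta^2\zeta)$, hence $w_a\leq u+\delta^2\zeta$. We conclude by letting $\delta\to0$.
\end{proof}

Taking $w=\tilde w$, as Lemma \ref{lem:sub} allows, completes the proof of Theorem \ref{thm:main}.

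Let us note that the a priori bound which we avoided comes out as a consequence. For $M>0$, Lemma \ref{lem:comp} with $g\equiv M$ and $w=0$ shows that every $v\in W$ with $H[v]\leq M$ lies below the function $U$ of Lemma \ref{lem:super}.

\begin{thebibliography}{99}

\bibitem{amann76}
H. Amann, Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. SIAM Review 18 (1976): 620-709.

\bibitem{amann05}
H. Amann, Maximum principles and principal eigenvalues. In Ten Mathematical Essays on Approximation in Analysis and Topology, Elsevier (2005): 1-60.

\bibitem{bnv}
H. Berestycki, L. Nirenberg and S. R. S. Varadhan, The principal eigenvalue and maximum principle for second-order elliptic operators in general domains. Communications on Pure and Applied Mathematics 47 (1994): 47-92.

\bibitem{bll1}
C. Bertucci, J.-M. Lasry and P.-L. Lions, The equilibrium price of bubble assets (2025), arXiv:2505.15578.

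\bibitem{bll2}
C. Bertucci, J.-M. Lasry and P.-L. Lions, Infinite horizon stochastic optimal control with sign-changing discount factor (2026), arXiv:2607.13547.

\bibitem{df}
C. De Coster and A. J. Fern\'andez, Existence and multiplicity for an elliptic problem with critical growth in the gradient and sign-changing coefficients (2019), arXiv:1909.04962.

\bibitem{gt}
D. Gilbarg and N. S. Trudinger, Elliptic Partial Differential Equations of Second Order. Second edition, Springer (1983).

\bibitem{jrq}
L. Jeanjean and H. Ramos Quoirin, Multiple solutions for an indefinite elliptic problem with critical growth in the gradient. Proceedings of the American Mathematical Society 144 (2016): 575-586.

\bibitem{jyz}
L. Jin, J. Yan and K. Zhao, On the inhomogeneous discounted Hamilton-Jacobi equations (2026), arXiv:2605.05670.

\bibitem{lm}
A. C. Lazer and P. J. McKenna, On a singular nonlinear elliptic boundary-value problem. Proceedings of the American Mathematical Society 111 (1991): 721-730.

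\bibitem{nw}
P. Ni and L. Wang, A nonlinear semigroup approach to Hamilton-Jacobi equations--revisited (2022), arXiv:2202.11315.

\bibitem{sattinger}
D. H. Sattinger, Monotone methods in nonlinear elliptic and parabolic boundary value problems. Indiana University Mathematics Journal 21 (1972): 979-1000.

\bibitem{sh}
S. Senn and P. Hess, On positive solutions of a linear elliptic eigenvalue problem with Neumann boundary conditions. Mathematische Annalen 258 (1982): 459-470.

\end{thebibliography}

\end{document}
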